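\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bD}{\bar{\Delta}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information with Many Shared Exponential Servers: A Cube-Root Price of Age-Agnostic Scheduling and a Fourth-Root Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharing servers among sources is an inexpensive way to obtain path diversity, and age-agnostic schedulers are a convenient way to operate the shared servers. We determine how much age of information (AoI) this convenience can cost. We consider generate-at-will sources connected to non-preemptive servers through an arbitrary bipartite graph, with out-of-order deliveries. Service times are independent and exponential, with means that depend on both the source and the server. Let $\kappa$ be the largest ratio of two mean service times at one server. We show that a probabilistic scheduler, computed from a linear program, is within a factor $O(\kappa^{1/3})$ of the minimum weighted AoI over all causal policies, whatever the size of the network. For independently run probabilistic or cyclic schedulers, this order is attained on a W-shaped network with three sources and two servers. Every topology without such a subgraph has a loss that is bounded in $\kappa$, and the factor is at most $6$ with one shared server and one dedicated server per source. We then give a polynomial-time construction of a coordinated scheduler that is within a factor $O(\kappa^{1/4})$ of the optimum, and prove that approximating the optimal value within a factor $O(\kappa^{1/4-\epsilon})$ is NP-hard.
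\end{abstract}

\section{Introduction}
Remote monitoring and control require the information at a receiver to be recent. The usual measure of this requirement is the age of information (AoI), which is the time elapsed since the freshest delivered update was generated \cite{survey}. A source can lower its age by sending updates along several paths, although its packets may then overtake each other \cite{kam}. Since private paths are expensive, the additional paths are normally shared with other sources.

Liyanaarachchi, Ulukus and Akar \cite{LUA} studied the basic system of this kind, in which every source owns a dedicated server and one further server is shared by all. They restricted attention to \emph{age-agnostic} schedulers, which pick sources at random or follow a cyclic pattern, because the shared server cannot easily track the deliveries made elsewhere. They found the best probabilistic scheduler and proposed cyclic heuristics. Their analysis does not compare these schedulers with policies that use feedback. It also leaves open two extensions that they singled out, namely source-dependent service times at the shared server, and several shared servers. Both arise in edge computing, where a device may reach several edge servers and where short sensing tasks compete with long processing tasks.

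In this paper, we treat both extensions together, on an arbitrary topology, and compare with the best causal policy. The combination creates a new difficulty. A long packet makes its server unavailable for a long time. A source with two paths tolerates one such interruption, but suffers when two of them overlap. A good policy must therefore control when the servers take long packets, in addition to how often. We measure the strength of this effect by the \emph{spread} $\kappa$, the largest ratio of two mean service times at a common server.

Our contributions, all for generate-at-will sources and non-preemptive servers with independent exponential service times, are as follows:
\begin{itemize}
\item We give a linear program (LP) that lower bounds the weighted AoI of every causal policy, and turn its solution into a probabilistic scheduler that is within $O(\kappa^{1/3})$ of the optimum (Theorem~\ref{thm:ps}).
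\item We turn the same solution into a coordinated scheduler that is within $O(\kappa^{1/4})$ of the optimum (Theorem~\ref{thm:coord}). It observes which packets are in service, but never uses an age.
\item We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the optimal weighted AoI within $O(\kappa^{1/4-\epsilon})$ (Theorem~\ref{thm:hard}).
\item We classify all topologies (Theorem~\ref{thm:top}). If a topology contains a path through three sources and two servers, the worst-case loss of age-agnostic scheduling over its subnetworks is $\Theta(\kappa^{1/3})$. Otherwise, it is at most $8d$, where $d$ is the largest number of servers of a source. For the topology of \cite{LUA}, it is at most $6$, even with source-dependent service times.
\end{itemize}
The constants hidden in these orders do not depend on the numbers of sources and servers, the topology, or the weights. They are large, and we have not tried to optimize them.

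Section~\ref{sec:rel} reviews earlier work, and Sections~\ref{sec:model} and~\ref{sec:pol} define the system and the policies. Section~\ref{sec:aoi} derives the LP and the age of a probabilistic scheduler. Sections~\ref{sec:ps} and~\ref{sec:coord} construct the two schedulers. Section~\ref{sec:hard} proves hardness, Section~\ref{sec:top} classifies the topologies, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
Path diversity for a single source was analyzed in \cite{kam}, and age tail bounds for parallel channels were obtained in \cite{fidler}. The generate-at-will system with two servers was studied in \cite{dual}, where freezing and preemption are used to lower the age. For several flows on statistically identical servers, the work in \cite{sun} gives a non-preemptive policy within an additive gap of the optimum, under synchronized arrivals and symmetric penalties. The partial index of \cite{zou} addresses heterogeneous unreliable channels in slotted time.

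On a single server, randomized scheduling is known to lose only a constant factor. The factor is $2$ in the slotted model of \cite{kadota} with one slot per frame. With non-preemptive, source-dependent service times, a factor of $3$ was proved for Poisson arrivals in \cite{saurav}, and more general arrivals were treated in \cite{sv}. Cyclic and index-based heuristics for heterogeneous sources on one server appear in \cite{sams,lagrange}. We borrow from \cite{kadota,saurav,sv} the plan of bounding the age in terms of transmission rates and then imitating those rates at random. Our LP adds constraints that describe how the other paths of a source cover a blocked server. Theorem~\ref{thm:top} shows that constant-factor guarantees for probabilistic scheduling do not extend to two shared servers.

Exact optimization of periodic schedules is hard already on one server \cite{km}, and minimum-age link scheduling is NP-hard under wireless interference constraints \cite{he}. In our model, servers do not interfere, so the conflicts behind Theorem~\ref{thm:hard} come from the age objective alone. That proof relies on the hardness of graph coloring \cite{fk,zuck}. The admission rule of our coordinated scheduler is of the kind used in loss networks \cite{kelly}.

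The nearest work is \cite{LUA}, whose model has one shared server and $\kappa=1$. We are not aware of an earlier approximation guarantee against all causal policies for non-preemptive servers with arbitrary connectivity and source-dependent service times.

\section{System Model}\label{sec:model}
There are $N$ sources, $M$ servers and one monitor. The \emph{topology} is a bipartite graph without isolated vertices, whose edges $e=(n,m)$ are called \emph{links}. We write $\cE_n$ for the set of links of source-$n$, and $e\in m$ if link $e$ ends at server $m$. A server is \emph{dedicated} if it has one link, and \emph{shared} otherwise.

An idle server may pull a fresh packet over any of its links, and must then serve it to completion. The service time $S_e$ on link $e$ is exponential with mean $s_e$, also written $s_{nm}$. Formally, each link has an independent Poisson clock of rate $1/s_e$, and a packet is delivered at the next tick of its link. Several packets of one source may be in service at once. The spread is
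\begin{align}
\kappa=\max_m\ \max_{e,f\in m}\ s_e/s_f .
\end{align}
Mean service times at different servers may be arbitrarily far apart.

The system starts empty. The age $\Delta_n(u)$ is $u$ minus the largest generation time among the source-$n$ packets delivered by time $u$, where this generation time is taken as $0$ before the first delivery. Obsolete packets thus have no effect. For weights $w_n>0$, let
\begin{align}
\bD_n=\limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_n(u)]\,du,\qquad \bD=\sum_nw_n\bD_n .
\end{align}
In statements about computation, the means and weights are rational numbers given in binary. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A power of two is a number $2^j$ with $j\in\mathbb{Z}$.

\section{Scheduling Policies}\label{sec:pol}
\subsection{Causal Policies}
A causal policy controls all servers jointly. It may use the whole past, including all ages, and it may randomize or leave servers idle. We denote by $\Delta^*$ the infimum of $\bD$ over causal policies.

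\subsection{Age-Agnostic Policies}
Under an age-agnostic policy, the servers run independently and never idle. Each server either draws its successive sources independently from a fixed distribution or repeats a fixed finite pattern. These are the two schedulers of \cite{LUA}. If all servers use the first rule, we call the policy a probabilistic scheduler (PS). We denote by $\Delta^{\mathrm{ag}}$ the infimum of $\bD$ over age-agnostic policies.

\section{AoI Analysis}\label{sec:aoi}
\subsection{A Lower Bound for Causal Policies}
Fix a causal policy with finite ages $z_n=\bD_n$. Choose horizons $T_j\to\infty$ along which the expected fraction of time that any link, or any pair of links, is busy converges. Write the limit for link $e$ as $x_es_e$. Then $x_e$ is the rate at which packets start on $e$, and
\begin{align}
\sum_{e\in m}x_es_e\le1\quad\text{for every server }m. \label{eq:L0}
\end{align}
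The \emph{frequency} of a time-indexed event is its probability averaged over $[0,T_j]$. We omit errors that vanish as $j\to\infty$.

A packet with service time $S$ keeps the age of its source below $t$ for a time $(t-S)^+$, and $S$ is independent of the past when the packet starts. Since $\E[(t-S_e)^+]\le\min\{t,t^2/(2s_e)\}$,
\begin{align}
\operatorname{freq}\{\Delta_n\ge t\}\ge1-\sum_{e\in\cE_n}x_e\min\Big\{t,\frac{t^2}{2s_e}\Big\}. \label{eq:freq}
\end{align}
By Fatou's lemma, $z_n$ is at least the integral over $t$ of any lower bound on this frequency. In particular,
\begin{align}
\sum_{e\in\cE_n}x_e\ge\frac1{2z_n}. \label{eq:rate}
\end{align}

For $t>0$ and a set $J$ of links, define the following linear functions of $x$:
\begin{align}
\lambda_e(t)=x_e\min\{1,t/s_e\},\qquad\lambda_J(t)=\sum_{e\in J}\lambda_e(t),\qquad P_m(t)=\sum_{e\in m:\,s_e\ge t}x_es_e .
\end{align}
Up to a factor of $2$, $\lambda_e(t)$ is the rate of packets on $e$ that are served within time $t$. It is nondecreasing in $t$. The quantity $P_m(t)$ is the load of long packets at server $m$, and it is nonincreasing in $t$.

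\begin{lemma}\label{lem:lp}
For every $t>0$ and every link $(n,m)$,
\begin{align}
1&\le\frac{z_n}{t}+t\lambda_{\cE_n}(t), \label{eq:L1}\\
P_m(t)&\le\frac{3z_n}{t}+\sum_{e\in\cE_n\setminus\{(n,m)\}}\min\Big\{3t\lambda_e(t),\ \frac{tP_m(t)}{s_e}\Big\}. \label{eq:L2}
\end{align}
\end{lemma}
\begin{IEEEproof}
By Markov's inequality, $\operatorname{freq}\{\Delta_n\ge t\}\le z_n/t$, so \eqref{eq:freq} gives \eqref{eq:L1}.

Next, consider the event that at time $u$ server $m$ is serving a link $f$ with $s_f\ge t$, and that the remaining service time exceeds $s_f\ln3$. Its frequency is $P_m(t)/3$. On this event, $m$ delivers nothing in $(u,u+t]$. Hence, either $\Delta_n(u+t)\ge t$, or another link $e\in\cE_n$ starts and delivers a packet within $(u,u+t]$. For a given $e$, the latter has frequency at most $t\lambda_e(t)$, by the count used for \eqref{eq:freq}. It also requires a tick of the clock of $e$ in $(u,u+t]$. This has probability at most $t/s_e$ and is independent of the event at $m$. Therefore,
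\[
\frac{P_m(t)}3\le\frac{z_n}t+\sum_{e\in\cE_n\setminus\{(n,m)\}}\min\Big\{t\lambda_e(t),\ \frac{P_m(t)}{3}\cdot\frac t{s_e}\Big\},
\]
which is \eqref{eq:L2}.
\end{IEEEproof}

Call $(x,z)$ \emph{feasible} if $x\ge0$, $z>0$, \eqref{eq:L0} holds, and each source satisfies \eqref{eq:L1} and \eqref{eq:L2} at all powers of two $t\in[2z_n,32\kappa z_n]$. Every causal policy with finite ages gives a feasible pair.

\begin{lemma}\label{lem:poly}
A feasible pair with $\sum_nw_nz_n\le\Delta^*$ can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:L0} and \eqref{eq:rate}, every policy has $z_n\ge z_-=\min_es_e/(2M)$. The PS with uniform choices has all ages at most $(N+1)\max_es_e$. Thus, every policy that is no worse has $z_n\le z_+=(N+1)\max_es_e\sum_kw_k/\min_kw_k$. Minimize $\sum_nw_nz_n$ subject to $x\ge0$, $z_-\le z_n\le z_+$, \eqref{eq:L0}, and \eqref{eq:L1}--\eqref{eq:L2} at all powers of two in $[2z_-,32\kappa z_+]$. With one auxiliary variable for each minimum in \eqref{eq:L2}, this is an LP of polynomial size. Its value is at most $\Delta^*$ by Lemma~\ref{lem:lp}.
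\end{IEEEproof}

Given a feasible pair, let $\tau_n$ be the power of two in $[2z_n,4z_n)$. By \eqref{eq:L1},
\begin{align}
\lambda_{\cE_n}(\tau_n)\ge\frac1{2\tau_n}. \label{eq:mass}
\end{align}
If some link $e=(n,m)$ has $\lambda_e(\tau_n)\ge1/(20\tau_n)$, we fix one such link and call it, and its server, \emph{primary} for source-$n$. In that case,
\begin{align}
x_e\ge\frac1{20\tau_n},\qquad s_e\le20\tau_n,\qquad s_f\le20\kappa\tau_n\ \text{ for all }f\in m. \label{eq:prim}
\end{align}
We will also use a grouping fact. Nonnegative numbers that are each below $a$ and sum to at least $(2g-1)a$ contain $g$ disjoint groups, each of sum at least $a$. Indeed, the first $g-1$ groups can be filled greedily to sums in $[a,2a)$.

\subsection{An Upper Bound from Waiting Times}
Let $\Theta_n(u)$ be the time from $u$ until the first delivery of a source-$n$ packet generated after $u$. The event $\Delta_n(v)>t$ requires $v>t$ and $\Theta_n(v-t)>t$. Integrating over $v$ and $t$ gives, for every policy,
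\begin{align}
\bD_n\le\sup_u\E[\Theta_n(u)]. \label{eq:theta}
\end{align}

\subsection{Probabilistic Scheduler AoI}
Given $x$ satisfying \eqref{eq:L0} and $r\ge1$, we define the scheduler $\mathrm{PS}(x,r)$ as follows. At server $m$, let $y_e=x_e/r$ and $\rho=\sum_{e\in m}y_es_e\le1/r$. Add a packet type $0$, called the \emph{filler}, which uses a link of smallest mean $s_0=\min_{e\in m}s_e$, and let $y_0=(1-\rho)/s_0$. The server draws types with probabilities $p_f$ proportional to $y_f$. Since $\sum_fy_fs_f=1$ when the filler is included, type $f$ starts at rate $y_f$, and $p_f\ge s_0y_f$. Fillers only keep the server busy, and we ignore their benefit to the age.

Look backward from a fixed time in steady state. The elapsed service time $U_m$ of the current packet satisfies
\begin{align}
\pr(U_m>t)=\sum_fy_fs_f\exp(-t/s_f), \label{eq:U}
\end{align}
where the term $f$ corresponds to a current packet of type $f$. The earlier packets have independent types with law $p$. Let $Z_e$ be their total duration up to and including the first one of type $e$. Wald's identity gives $\E[Z_e]=1/y_e$, and we put $Z_e=\infty$ if $y_e=0$. The freshest delivered packet of type $e$ has age $A_e=U_m+Z_e$. The variables $A_e$, $e\in\cE_n$, are independent because they belong to different servers. With $A_J=\min_{e\in J}A_e$ and $A_\emptyset=\infty$, we have
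\begin{align}
\bD_n\le\E[A_{\cE_n}]. \label{eq:min}
\end{align}
Out-of-order deliveries are accounted for by this minimum.

\begin{lemma}\label{lem:tail}
If $r\ge4$, then for every $J\subseteq\cE_n$ and $t>0$,
\begin{align}
\pr(A_J>t)&\le\frac2r+\exp\Big(-\frac{t\lambda_J(t)}{12r}\Big), \label{eq:tail1}\\
\pr(A_J>t)&\le\exp\Big(-\frac{t\lambda_J(t)}{6r\kappa}\Big). \label{eq:tail2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Links with $x_e=0$ can be discarded. Let $X$ and $S$ be independent exponentials with rates $\theta$ and $\mu\ge2\theta$. The hazard rate of $X+S$ at $u$ is
\[
\frac{\theta\mu\big(1-\exp(-(\mu-\theta)u)\big)}{\mu-\theta\exp(-(\mu-\theta)u)}\ge\theta\big(1-\exp(-\mu u/2)\big)\ge\frac\theta3\min\{1,\mu u\}.
\]
Hence,
\begin{align}
\pr(X+S>t)\le\exp\big(-\theta t\min\{1,\mu t\}/6\big). \label{eq:hypo}
\end{align}

Reading backward, the number of packets met before the first completed packet of type $e$, including the current packet, is geometric with parameter $p_e$. Given their types, their durations are independent exponentials with means at most $\kappa s_0$. Their sum is thus dominated by an exponential of rate $p_e/(\kappa s_0)\ge y_e/\kappa$. Applying \eqref{eq:hypo} with $\theta=y_e/\kappa$ and $\mu=1/s_e$, and multiplying over $J$, gives \eqref{eq:tail2}.

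For \eqref{eq:tail1}, condition on the current packet being a filler, which has probability $1-\rho$. The past then consists of fillers separated by independent, possibly empty, blocks of other packets. A block has mean duration $s_0\rho/(1-\rho)$. On a clock that runs only during fillers, blocks occur as a Poisson process of rate $1/s_0$. Those that begin with type $e$ occur at rate $p_e/s_0\ge y_e$. Let $X$ be the clock time of the first of these. The other blocks form an independent process, so their total duration $V$ before $X$ satisfies $\E[V\mid X]\le X\rho/(1-\rho)$. Since $A_e\le X+V+S_e$, Markov's inequality for the event $V>X$ gives
\[
\pr(A_e\le t)\ge(1-\rho)\Big(1-\frac\rho{1-\rho}\Big)\pr(2X+S_e\le t).
\]
By \eqref{eq:hypo} with $\theta=y_e/2$, we get $\pr(A_e>t)\le b+(1-b)h_e$, where $b=2/r$ and $h_e=\exp(-t\lambda_e(t)/(12r))$. Finally, multiply over $J$ and use
$(b+(1-b)h)(b+(1-b)h')\le b+(1-b)hh'$, which holds for $h,h'\in[0,1]$.
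\end{IEEEproof}

\section{Probabilistic Scheduler Construction}\label{sec:ps}
Dividing the LP rates by $r$ makes the ordinary gaps between updates $r$ times longer. In exchange, two servers are blocked together with probability of order $r^{-2}$, for a time of order at most $\kappa\tau_n$. The two costs balance when $r^3$ is of order $\kappa$.

\begin{theorem}\label{thm:ps}
Let $(x,z)$ be feasible, and let $r$ be the power of two in $[4\kappa^{1/3},8\kappa^{1/3})$. Under $\mathrm{PS}(x,r)$, every source has $\bD_n\lesssim\kappa^{1/3}z_n$. In particular, a PS with $\bD\lesssim\kappa^{1/3}\Delta^*$ can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
Fix $n$ and write $\tau=\tau_n$. Note that $\kappa/r^2\le r$.

Suppose first that source-$n$ has no primary link. By \eqref{eq:mass}, $\cE_n$ contains four disjoint groups $J$ with $\lambda_J(\tau)\ge1/(20\tau)$. Use \eqref{eq:tail1} for three groups and \eqref{eq:tail2} for the fourth. By \eqref{eq:min} and independence,
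\[
\bD_n\le\tau+\int_0^\infty\Big(\frac2r+\exp\Big(-\frac t{240r\tau}\Big)\Big)^3\exp\Big(-\frac t{120r\kappa\tau}\Big)dt\lesssim\frac{\kappa\tau}{r^2}+r\tau\lesssim r\tau .
\]

Now let $e=(n,m)$ be primary, and let $J=\cE_n\setminus\{e\}$. Then
\[
\bD_n\le\E[Z_e]+\E[\min\{U_m,A_J\}],
\]
and $\E[Z_e]\le20r\tau$ by \eqref{eq:prim}. We split the second term according to the type in \eqref{eq:U}. The filler and the types of mean below $r\tau$ contribute at most $20\tau+r\tau$. The other types have total probability $P/r$, where $P=P_m(r\tau)$. They contribute at most
\begin{align}
\frac Pr\int_0^\infty\exp\Big(-\frac t{20\kappa\tau}\Big)\pr(A_J>t)\,dt. \label{eq:long}
\end{align}
If $P\le3/r$, this is at most $60\kappa\tau/r^2$. Otherwise, $3z_n/(r\tau)\le P/2$, so \eqref{eq:L2} at $t=r\tau$ gives $\lambda_J(r\tau)\ge P/(6r\tau)$. Using \eqref{eq:tail1} for $t\ge r\tau$, we bound \eqref{eq:long} by
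\[
\frac Pr\Big(r\tau+\frac{40\kappa\tau}r+\frac{72r^2\tau}P\Big)\lesssim r\tau .
\]
The last claim of the theorem follows from Lemma~\ref{lem:poly}.
\end{IEEEproof}

\section{Coordinated Scheduler Construction}\label{sec:coord}
We now improve the exponent with two forms of coordination. A source sends extra packets on its other links while its primary server is blocked, and selected pairs of long packets are never served at the same time. The main task is to select these pairs so that their own sources are not delayed too much. Fix a feasible pair $(x,z)$. In this section and in the appendix, $r$ is the power of two in $[\kappa^{1/4},2\kappa^{1/4})$, and $K=2^{11}$.

\subsection{Backup Links and Conflicts}
For a source with primary server $m$, let $P_n=P_m(r^2\tau_n)$. Call the source \emph{exposed} if $P_n\ge3/r^2$. For an exposed source, let $t_n$ be the least power of two that is at least $3\tau_n/P_n$. Then $t_n<6\tau_n/P_n$ and $t_n\le r^2\tau_n$, so $P_m(t_n)\ge P_n$. Also, $3z_n/t_n\le P_n/2$. Dividing \eqref{eq:L2} at $t=t_n$ by $P_m(t_n)$ shows that the numbers
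\[
c_f=\min\{3t_n\lambda_f(t_n)/P_n,\ t_n/s_f\},\qquad f\in\cE_n\setminus\{(n,m)\},
\]
sum to at least $1/2$. If some $c_f\ge1/6$, we fix one such link as the \emph{single backup} of the source. Otherwise, we fix two disjoint groups of links, each with $\sum_fc_f\ge1/6$. In either case, each of the one or two \emph{backup groups} $J$ satisfies
\begin{align}
\lambda_J(t_n)\ge\frac{P_n^2}{108\tau_n}, \label{eq:backup}
\end{align}
and a single backup $f$ also satisfies $s_f\le36\tau_n/P_n$.

Each exposed source with a single backup creates conflicts. Let $m$ be its primary server, let $m'$ be the server of its backup, and set
\[
L_n=r^3\tau_n/P_n .
\]
We declare that $e\in m$ and $f\in m'$ \emph{conflict} whenever $s_e\ge L_n$ and $s_f\ge L_n$. The relation is symmetric and is written $e\sim f$.

\begin{lemma}\label{lem:conf}
For every link $f$,
\begin{align}
\sum_{e\sim f}x_e(s_e+s_f)\le256r. \label{eq:conf}
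\end{align}
Moreover, if $e$ has a conflict, then $x_es_f\le36r$ for every link $f$ at the server of $e$.
\end{lemma}
\begin{IEEEproof}
Let $f\in m$. Consider the conflicts of $f$ that are created by source-$n$. If there are any, then $L_n\le s_f\le r^4s_{nm}$. Let $\ell$ be the total load $\sum_ex_es_e$ of the links on their other side. Each of these links has $s_e\ge L_n$, so $s_e+s_f\le2s_es_f/L_n$. These conflicts therefore contribute at most
\[
2\ell s_f/L_n\le2r\ell P_ns_{nm}/\tau_n
\]
to \eqref{eq:conf}. If $m$ is the primary server of source-$n$, this is at most $40r\,x_{nm}s_{nm}$ by \eqref{eq:prim}. If $m$ is its backup server, then $\ell\le P_n$ because $L_n\ge r^2\tau_n$, and the contribution is at most $216r\,x_{nm}s_{nm}$ by \eqref{eq:backup}. Summing over $n$ and using \eqref{eq:L0} proves \eqref{eq:conf}.

If source-$n$ creates a conflict of $e\in m$, then $s_{nm}\le36\tau_n/P_n$ in both cases. Hence, for $f\in m$, we have $x_es_f\le s_f/s_e\le r^4s_{nm}/L_n\le36r$.
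\end{IEEEproof}

\subsection{The Scheduler}
The scheduler is driven by independent Poisson streams of requests. An accepted request starts a fresh packet on its link. A rejected request is dropped.
\begin{itemize}
\item Every link $e$ has a stream of \emph{regular} requests of rate $x_e/(Kr)$. Such a request is accepted if its server is idle and no regular packet is in service on a conflicting link.
\item Every non-primary link $f$ of an exposed source-$n$ also has a stream of \emph{rescue} requests of rate $x_f/(Kr^2P_n)$. Such a request is accepted if its server is idle and the primary server of source-$n$ is serving a regular packet of mean at least $r^2\tau_n$.
\end{itemize}
The following guarantee is proved in the appendix.

\begin{theorem}\label{thm:coord}
For every feasible pair $(x,z)$, this scheduler has $\bD_n\lesssim\kappa^{1/4}z_n$ for all $n$. In particular, a causal policy with $\bD\lesssim\kappa^{1/4}\Delta^*$ can be computed in polynomial time, and the LP of Lemma~\ref{lem:poly} determines $\Delta^*$ within a factor $O(\kappa^{1/4})$.
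\end{theorem}

\section{Limits of Efficient Scheduling}\label{sec:hard}
Let $H$ be a graph on $v$ vertices. The network $\mathcal N(H,\kappa)$ has a server for each vertex $i$, and a \emph{slow} source $i$ that is linked only to server $i$, with mean $\kappa$. For each edge $ij$, it has a \emph{fast} source $ij$ that is linked to servers $i$ and $j$, with mean $1$ on both.

\begin{lemma}\label{lem:graph}
The network $\mathcal N(H,\kappa)$ has the following properties.
\begin{enumerate}
\item[(a)] Some causal policy has $\bD_{ij}\le v+1$ for all fast sources and $\bD_i\lesssim\kappa\chi(H)\ln(2v)$ for all slow sources, where $\chi(H)$ is the chromatic number.
\item[(b)] For any causal policy, let $\rho_i$ be the frequency with which server $i$ is serving its slow source, and let $\phi_{ij}$ be the frequency with which both $i$ and $j$ are. Then $\bD_i\ge\kappa/(2\rho_i)$ and $\bD_{ij}\ge\kappa\phi_{ij}/2$.
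\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By default, a server serves its fast sources uniformly at random, or idles if it has none. The classes of an optimal coloring take turns. During the turn of a class, each of its servers finishes its current packet, serves one slow packet, and returns to the default. The turn ends when all these slow packets are delivered. From any state, the rest of a turn has mean at most $(1+\kappa)(1+\ln v)$. Every slow source receives a fresh update within the current turn and the next $\chi(H)$ turns. At all times, one endpoint of an edge $ij$ is outside the current class and is serving fast packets. Packets of source $ij$ thus start with intensity at least $1/v$. Both bounds now follow from \eqref{eq:theta}.

(b) The first bound is \eqref{eq:rate}. If both $i$ and $j$ are serving slow packets at time $u$, then $\Delta_{ij}(u+t)\ge t$ with probability at least $\exp(-2t/\kappa)$. Integrating over $t$ gives the second bound.
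\end{IEEEproof}

We use the theorem of Zuckerman \cite{zuck}, which derandomizes a result of Feige and Kilian \cite{fk}: for every $\delta>0$, it is NP-hard to approximate $\chi(H)$ within a factor $v^{1-\delta}$. In particular, for $0<\delta<1/2$, no polynomial-time algorithm distinguishes $\chi(H)\le v^\delta$ from $\chi(H)\ge v^{1-\delta}$ unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1/4$ and $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for every network, a number between $\Delta^*$ and $C\kappa^{1/4-\epsilon}\Delta^*$. This holds even if every source has at most two links and all means belong to $\{1,\kappa\}$.
\end{theorem}
\begin{IEEEproof}
Let $\delta=\epsilon/2$, and take $\mathcal N(H,\kappa)$ with $\kappa=v^4$. Give weight $1/(v\kappa)$ to each slow source and weight $1/v^3$ to each fast source. If $\chi(H)\le v^\delta$, Lemma~\ref{lem:graph}(a) gives $\Delta^*\lesssim v^\delta\ln(2v)$.

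Suppose that $\chi(H)\ge v^{1-\delta}$ and that $v$ is large. Remove independent sets of size greater than $v^{2\delta}$ for as long as possible. At most $v^{1-2\delta}$ sets are removed. The remaining vertex set $Q$ therefore has $|Q|\ge\chi(H)-v^{1-2\delta}\ge v^{1-\delta}/2$, and it contains no independent set larger than $v^{2\delta}$.

Fix any policy, and let $\Phi=\sum_{ij}\phi_{ij}$, summed over the edges. Any set of vertices becomes independent after one endpoint of each of its edges is deleted. Applying this at each time to the servers in $Q$ that are serving slow packets gives $\sum_{i\in Q}\rho_i\le v^{2\delta}+\Phi$. If $\Phi\ge1$, Lemma~\ref{lem:graph}(b) gives $\bD\ge v\Phi/2\ge v/2$. Otherwise, it gives, with the Cauchy--Schwarz inequality,
\[
\bD\ge\frac1{2v}\sum_{i\in Q}\frac1{\rho_i}\ge\frac{|Q|^2}{2v(v^{2\delta}+1)}\ge\frac{v^{1-4\delta}}{16}.
\]
The values of $\Delta^*$ in the two cases differ by a factor of order at least $v^{1-5\delta}/\ln(2v)$. For large $v$, this exceeds $Cv^{1-4\epsilon}=C\kappa^{1/4-\epsilon}$.
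\end{IEEEproof}

\section{Topologies Suited to Age-Agnostic Scheduling}\label{sec:top}
For a topology $\Gamma$, let $\Pi(\Gamma,\kappa)$ be the supremum of $\Delta^{\mathrm{ag}}/\Delta^*$ over all weights and all networks of spread at most $\kappa$ whose topology is a subgraph of $\Gamma$. A \emph{W} is a path of the form source--server--source--server--source on five distinct vertices. It need not be induced.

\begin{theorem}\label{thm:top}
Let $d$ be the largest number of links of a source in $\Gamma$.
\begin{enumerate}
\item[(a)] If $\Gamma$ contains a W, then $\kappa^{1/3}\lesssim\Pi(\Gamma,\kappa)\lesssim\kappa^{1/3}$. The worst-case ratio remains at least a constant times $\ln\kappa$ if each server is allowed to idle and to use its own history, a common clock and a common random seed.
\item[(b)] If $\Gamma$ contains no W, then $\Pi(\Gamma,\kappa)\le8d$ for all $\kappa$.
\item[(c)] If every source has at most one shared server and at most one dedicated server, then $\Pi(\Gamma,\kappa)\le6$ for all $\kappa$.
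\end{enumerate}
All upper bounds hold with probabilistic schedulers alone.
\end{theorem}

Part (c) shows that the optimal PS of \cite{LUA} is within a factor $6$ of every causal policy, including policies that know all ages and control the dedicated servers. For parts (b) and (c), we need the following lemma.

\begin{lemma}\label{lem:star}
Let a causal policy have rates $x$ and finite ages $z$. Consider a PS in which one server $m$ of source-$n$ runs as in $\mathrm{PS}(x,1)$, and all other servers of source-$n$ serve only that source. If there are at most $k$ such other servers, where $k\ge1$, then $\bD_n\le6kz_n$.
\end{lemma}
\begin{IEEEproof}
Let $e=(n,m)$, and let $\nu$ be the largest service rate among the other links of the source. The age $X$ supplied by a link of rate $\nu$ satisfies $\pr(X>t)=(1+\nu t)\exp(-\nu t)$. If there are no other links, take $\nu=0$ and $X=\infty$. Then
\[
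\bD_n\le\E[\min\{U_m,X\}]+\E[\min\{Z_e,X\}].
\]

Under the given policy, server $m$ is serving link $f$ with frequency $x_fs_f$. In that case, the age of source-$n$ is at least $t$ after $t$ more time units, provided that neither $f$ nor a link of $\cE_n\setminus\{e\}$ ticks in between. If $m$ is idle, the same holds with $e$ in place of $f$. The idle frequency is $y_0s_0$, and $s_e\ge s_0$. Integrating over $t$, and including the filler in the sums, we obtain
\[
z_n\ge\sum_f\frac{y_fs_f}{1/s_f+k\nu},\qquad\text{whereas}\qquad\E[\min\{U_m,X\}]\le\sum_f\frac{2y_fs_f}{1/s_f+\nu}\le2kz_n .
\]

The second term is at most $a=\min\{1/x_e,2/\nu\}$. At $t=au/\sqrt k$, the right side of \eqref{eq:freq} is at least $1-x_et-k\nu^2t^2/2\ge1-u-2u^2$. Integrating over $0\le u\le1/2$ gives $z_n\ge7a/(24\sqrt k)$. The lemma follows because $2k+24\sqrt k/7\le6k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:top}]
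(a) The upper bound is Theorem~\ref{thm:ps}. If $H$ is a single edge, then the topology of $\mathcal N(H,\kappa)$ is a W. Give weight $1$ to the fast source and weight $1/\kappa$ to each slow source. Lemma~\ref{lem:graph}(a) gives $\Delta^*\lesssim1$. Under an age-agnostic policy, the two servers are independent finite Markov chains that converge to equilibrium, so $\phi_{12}=\rho_1\rho_2$. If its weighted AoI is $D$, Lemma~\ref{lem:graph}(b) gives $\rho_i\ge1/(2D)$ and $D\ge\kappa/(8D^2)$. Thus, $D\ge\kappa^{1/3}/2$.

Now allow the larger class of policies. Let the weighted AoI be $D$, and set $\ell=8D\kappa$. Each slow age exceeds $\ell$ with frequency at most $1/8$. By Markov's inequality over the seed and the time $u$, with frequency at least $1/2$, each of the two slow ages is at most $\ell$ with conditional probability at least $1/2$ given the seed. For such a seed and such a time $u>\ell$, each server starts a slow packet in $[u-\ell,u]$ with probability at least $1/2$. The first such packet is still in service at $u$ with probability at least $\exp(-8D)$. Given the seed, the servers are independent, so $\phi_{12}\ge\exp(-16D)/8$. Lemma~\ref{lem:graph}(b) yields $16D\exp(16D)\ge\kappa$, and hence $D\ge(\ln\kappa)/32$.

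(b), (c) Fix a causal policy with finite ages, and treat each connected component separately. If every source in a component has at most one shared server, use $\mathrm{PS}(x,1)$ there. Apply Lemma~\ref{lem:star} to each source, with $m$ its shared server, or any of its servers if it has no shared one. This gives a factor of at most $6d$, and it proves (c).

Otherwise, some source has two shared servers. Since there is no W, all its shared servers are shared with one and the same other source, and with no third source. The same is then true for that other source, so the component has exactly two sources. Label them so that $z_1\le z_2$, and let $m$ be a fastest server of source-$1$. By \eqref{eq:L0} and \eqref{eq:rate}, $s_{1m}\le2dz_1$.

If source-$2$ has a server $m'\ne m$ with $s_{2m'}\le4dz_2$, assign $m$ to source-$1$ and $m'$ to source-$2$. The ages are then at most $4dz_1$ and $8dz_2$. If it has no such server, its links to servers other than $m$ carry a total rate of at most $1/(4z_2)$. By \eqref{eq:rate}, it is linked to $m$ with $x_{2m}\ge1/(4z_2)$, and hence $s_{2m}\le4z_2$. Run $m$ as in $\mathrm{PS}(x,1)$, and assign the other servers of source-$1$ to source-$1$. Lemma~\ref{lem:star} gives $\bD_1\le6dz_1$, while
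\[
\bD_2\le\E[U_m]+1/x_{2m}\le\max\{2dz_1,4z_2\}+4z_2\le8dz_2 .
\]
Taking the infimum over causal policies completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
We studied generate-at-will sources on arbitrary networks of non-preemptive exponential servers. The worst-case price of age-agnostic scheduling is of order $\kappa^{1/3}$, and it is unbounded exactly for the topologies that contain a W. Coordination gives a polynomial-time guarantee of order $\kappa^{1/4}$, and no smaller exponent is possible for approximating the optimal value unless $\mathrm P=\mathrm{NP}$. For the system of \cite{LUA}, each of the two proposed extensions is therefore harmless on its own. Several shared servers with $\kappa=1$ cost only a constant factor, and so does one shared server with arbitrary $\kappa$. The two together can cost an arbitrarily large factor. The best constants, non-exponential service times, and the exact loss of local policies with a common clock remain open.

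\appendix[Proof of Theorem~\ref{thm:coord}]
By \eqref{eq:theta} and Lemma~\ref{lem:poly}, it suffices to show that $\E[\Theta_n(u)]\lesssim r\tau_n$ for all $n$ and $u$. Fix both, and write $\tau=\tau_n$ and $\Theta=\Theta_n(u)$. We will repeatedly use $\kappa/r^3\le r$.

\subsection{Requests}
Give every request an independent exponential duration with the mean of its link. If the request is accepted, this is its service time. Whether accepted or not, a request is \emph{alive} from its arrival until its duration ends. Index the streams by $g$, and let $y_g$ and $s_g$ denote their rates and mean durations. At time $u$, the numbers of alive requests in the different streams are independent Poisson variables with means at most $y_gs_g$. Their residual durations are independent exponentials. Every packet in service is an alive request. By \eqref{eq:L0}, the mean number of alive regular requests at a server is at most $1/(Kr)$. For rescue requests, it is at most $1/(3K)$.

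Call a rescue request of source-$k$ \emph{armed} if, at its arrival, a regular request of mean at least $r^2\tau_k$ is alive at the primary server of source-$k$. Accepted rescue requests are armed, and a request is armed with probability at most $P_k/(Kr)$. Multiplying by the rescue rates and using \eqref{eq:L0}, we get, for every server,
\begin{align}
\E[\text{number of armed rescue requests alive at time }u]\le r^{-3}. \label{eq:armed}
\end{align}
Given all regular requests and their durations, the numbers of alive armed requests are again independent Poisson variables, with independent exponential residuals.

A packet in service \emph{obstructs} a stream if the two are at the same server, or if both are regular and their links conflict. By \eqref{eq:conf}, the streams whose packets can obstruct a given stream have total load
\begin{align}
\sum_gy_gs_g\le\frac1{Kr}+\frac1{3K}+\frac{256}K\le\frac14. \label{eq:load}
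\end{align}

\subsection{Two Estimates}
Let $\cF_u$ be generated by the requests that arrive by time $u$, together with their full durations. Let $F$ be a set of streams of source-$n$, and fix a deadline $t$. A request is \emph{quick} if its duration is at most $t$. Let $Y_F$ be the total rate of quick requests in $F$. A request on link $e$ is quick with probability at least $\frac12\min\{1,t/s_e\}$.

Let $\theta_F$ be the time from $u$ until a quick request of $F$ first arrives unobstructed. Let $G_F$ be the time from $u$ until the packets that were in service at $u$ obstruct at most half of the rate $Y_F$. Note that $G_F$ is $\cF_u$-measurable. For a stream $g$, let $b_g$ be the part of $Y_F$ that a packet of $g$ obstructs. By \eqref{eq:load},
\begin{align}
\sum_gy_gs_gb_g\le Y_F/4. \label{eq:b}
\end{align}

\begin{lemma}\label{lem:hit}
$\E[\theta_F\mid\cF_u]\le2G_F+4/Y_F$.
\end{lemma}
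\begin{IEEEproof}
Condition on $\cF_u$, and let $\theta=\min\{\theta_F,h\}$ for a finite $h$. Let $I(v)$ be the unobstructed part of $Y_F$ just before time $u+v$. This is the intensity of unobstructed quick requests, so $\E\int_0^\theta I(v)\,dv\le1$. On the other hand, $I(v)$ is at least $\frac12Y_F\mathbf 1\{v>G_F\}$ minus the sum of $b_g$ over the alive requests that arrived after $u$. Such a request removes from the integral at most $b_g$ times its duration. By Wald's identity for marked Poisson processes and \eqref{eq:b}, the requests arriving by time $u+\theta$ remove at most $\E[\theta]Y_F/4$ in expectation. Hence,
\[
1\ge\tfrac12Y_F(\E[\theta]-G_F)-\tfrac14Y_F\E[\theta].
\]
Rearrange and let $h\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{lem:clear}
Suppose that there are independent Poisson numbers of items of types $g$, with means $\nu_g$, weights $\beta_g\ge0$, and independent exponential lifetimes of means $s_g$. Suppose that $\sum_g\nu_g\beta_g\le\delta/2$. The first time $G$ at which the surviving weight is at most $\delta$ satisfies
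\[
\E[G]\le4\delta^{-2}\Big(\sum_g\nu_g\beta_g\Big)\max_g\beta_gs_g .
\]
\end{lemma}
\begin{IEEEproof}
The surviving weight at time $t$ is nonincreasing in $t$. It has mean at most $\delta/2$ and variance $\sum_g\nu_g\beta_g^2\exp(-t/s_g)$. Bound $\pr(G>t)$ by Chebyshev's inequality and integrate over $t$.
\end{IEEEproof}

We distinguish three cases. For regular streams, we always use the deadline $\tau$. A set $F$ of regular streams whose links have $\lambda_F(\tau)\ge1/(20\tau)$ has $Y_F\ge1/(40Kr\tau)$. Unobstructed regular requests are accepted, so $\Theta\le\theta_F+\tau$. Lemma~\ref{lem:hit} then gives, with an absolute constant $C$,
\begin{align}
\E[\Theta\mid\cF_u]\le2G_F+Cr\tau. \label{eq:reg}
\end{align}

\subsection{Case 1: The Links with Conflicts Carry Enough Rate}
Suppose that the links of source-$n$ that have conflicts form a set $F$ with $\lambda_F(\tau)\ge1/(20\tau)$. We use their regular streams. A source has at most one link at each server. The two parts of Lemma~\ref{lem:conf} therefore give, for every stream $g$,
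\[
b_gs_g\le\frac{36r+256r}{Kr}\le1 .
\]
Apply Lemma~\ref{lem:clear} to all requests alive at $u$, with $\beta_g=b_g/Y_F$ and $\delta=1/2$. Its hypothesis is \eqref{eq:b}. It gives $\E[G_F]\le4/Y_F\lesssim r\tau$, and \eqref{eq:reg} completes this case.

\subsection{Case 2: There Is No Primary Link}
Suppose that Case 1 does not apply and that there is no primary link. By \eqref{eq:mass}, the links without conflicts contain three disjoint groups $F_1,F_2,F_3$ with $\lambda_{F_i}(\tau)\ge1/(20\tau)$. Their regular streams are obstructed only by packets at their own servers. For the group $F_i$, a request of stream $g$ at the server of $e\in F_i$ has weight $\beta_g=b_g/Y_{F_i}\le40\tau x_e$. Thus,
\[
\beta_gs_g\le40\kappa\tau x_es_e\le40\kappa\tau .
\]

Let $G_i'$ be the time until the regular requests alive at $u$ have surviving weight at most $1/4$. Define $G_i''$ in the same way for the armed rescue requests. Then $G_{F_i}\le G_i'+G_i''$.

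The regular requests have mean total weight at most $1/(Kr)$. Markov's inequality gives $\pr(G_i'>0)\le1/r$, and Lemma~\ref{lem:clear} gives $\E[G_i']\lesssim\kappa\tau/r$. The three variables $G_i'$ depend on disjoint sets of streams, so they are independent. Hence,
\[
\E[\min_iG_i']\le\E[G_1']\,\pr(G_2'>0)\,\pr(G_3'>0)\lesssim\kappa\tau/r^3 .
\]

Given the regular requests, the armed requests have mean total weight at most $1/(3K)$, so Lemma~\ref{lem:clear} applies conditionally. Taking expectations and using \eqref{eq:armed} gives $\E[G_i'']\lesssim\kappa\tau/r^3$. It follows that $\E[\min_iG_{F_i}]\lesssim r\tau$. Since \eqref{eq:reg} holds for each of the three groups, this completes the case.

\subsection{Case 3: There Is a Primary Link}
Suppose that Case 1 does not apply and that $(n,m)$ is primary. This link then has no conflict. Let $R$ be the residual time of the packet at server $m$ at time $u$, with $R=0$ if $m$ is idle. Taking $F$ to be the regular stream of the primary link in \eqref{eq:reg} gives
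\begin{align}
\E[\Theta\mid\cF_u]\le2R+Cr\tau. \label{eq:R}
\end{align}
The scheduler is causal. Therefore, given which packets are in service at $u$, their residual times are independent exponentials with the means of their links.

Let $O$ be the event that source-$n$ is exposed and that $m$ is serving, at time $u$, a regular packet of mean at least $r^2\tau$. Outside $O$, a packet at $m$ is a regular packet of mean below $r^2\tau$, or a rescue packet, or a longer regular packet with the source not exposed. By \eqref{eq:prim} and \eqref{eq:armed}, these three possibilities give
\[
\E[R\mathbf 1_{O^c}]\le\frac{r^2\tau}r+\frac{20\kappa\tau}{r^3}+\frac{3}{r^2}\cdot\frac{20\kappa\tau}r\lesssim r\tau .
\]
Thus, \eqref{eq:R} gives $\E[\Theta\mathbf 1_{O^c}]\lesssim r\tau$. We may now assume that the source is exposed.

On $O$, we use the rescue streams of a backup group $J$, with deadline $t_n$. By \eqref{eq:backup}, $Y_J\ge P_n/(216Kr^2\tau)$. If there are two groups, choose the one with the smaller $G_J$, which is an $\cF_u$-measurable choice. Write $G$ for this value of $G_J$.

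If $\theta_J<R$, the corresponding request is accepted, and it is delivered within time $t_n$. In any event, the primary server is idle at time $u+R$. This time is $\cF_u$-measurable, so \eqref{eq:R} applies from it with zero residual. With Lemma~\ref{lem:hit}, we obtain, on $O$,
\[
\E[\Theta\mid\cF_u]\le\E[\min\{R,\theta_J\}\mid\cF_u]+t_n+Cr\tau\le2\min\{R,G\}+\frac4{Y_J}+t_n+Cr\tau .
\]
Since $\pr(O)\le P_n/r$ and $t_n<6\tau/P_n$, the last three terms contribute at most a constant times $r\tau$ to $\E[\Theta\mathbf 1_O]$. It remains to bound $\E[\min\{R,G\}\mathbf 1_O]$.

Let $B$ be the event that, for some backup group $J$, the rescue packets in service at $u$ obstruct more than a quarter of $Y_J$. By \eqref{eq:armed} and Markov's inequality, $\pr(B)\le8/r^3$. This event depends only on which packets are in service. Hence,
\[
\E[R\mathbf 1_B]\le20\kappa\tau\,\pr(B)\lesssim r\tau .
\]

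Suppose that there are two backup groups. On $O\setminus B$, the event $G>0$ requires that, in each group, the servers holding alive regular requests carry more than a quarter of the quick rate. For one group, this has probability at most $4/(Kr)\le1/r$. These two events and the regular requests at $m$ are mutually independent. On $O$, the time $R$ is at most the sum of the residuals of the regular requests alive at $m$, and this sum has mean at most $20\kappa\tau/r$. Therefore,
\[
\E[\min\{R,G\}\mathbf 1_{O\setminus B}]\le20\kappa\tau/r^3\lesssim r\tau .
\]

Finally, suppose that there is a single backup, at server $m'$. On $O\setminus B$, either $G=0$, or $G$ is the residual time of a regular packet on a link $f\in m'$. Let $e\in m$ be the link in service at $m$. Regular packets on conflicting links are never in service together, so $\min\{s_e,s_f\}<L_n$. Regular requests on $e$ and on $f$ are both alive with probability at most $x_es_e\,x_fs_f/r^2$. Thus,
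\[
\E[\min\{R,G\}\mathbf 1_{O\setminus B}]\le\sum_{e\in m:\,s_e\ge r^2\tau}\ \sum_{f\in m'}\frac{x_es_e\,x_fs_f}{r^2}\,L_n\le\frac{P_nL_n}{r^2}=r\tau .
\]
In all cases, $\E[\Theta]\lesssim r\tau\lesssim\kappa^{1/4}z_n$, which proves the theorem.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, 2021.
\bibitem{kam} C.~Kam, S.~Kompella, G.~D. Nguyen, and A.~Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, pp.~1360--1374, 2016.
\bibitem{LUA} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Scheduling policies in a multi-source status update system with dedicated and shared servers,'' arXiv:2410.21246, 2024.
\bibitem{fidler} M.~Fidler, J.~Champati, J.~Widmer, and M.~Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.
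\bibitem{dual} N.~Akar and S.~Ulukus, ``Age of information in a single-source generate-at-will dual-server status update system,'' arXiv:2404.01229, 2024.
\bibitem{sun} Y.~Sun and S.~Kompella, ``Age-optimal multi-flow status updating with errors: A sample-path approach,'' arXiv:2310.00243, 2023.
\bibitem{zou} Y.~Zou, K.~T. Kim, X.~Lin, and M.~Chiang, ``Minimizing age-of-information in heterogeneous multi-channel systems: A new partial-index approach,'' in \emph{Proc. ACM MobiHoc}, 2021.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
\bibitem{saurav} K.~Saurav, ``3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model,'' arXiv:2201.03502, 2022.
\bibitem{sv} K.~Saurav and R.~Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
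\bibitem{sams} N.~Akar, S.~Liyanaarachchi, and S.~Ulukus, ``Scalable cyclic schedulers for age of information optimization in large-scale status update systems,'' arXiv:2401.04904, 2024.
\bibitem{lagrange} A.~Mukherjee, J.~Kuri, and C.~Singh, ``Lagrange index based scheduling for minimizing age of updates from heterogeneous sources,'' arXiv:2604.18077, 2026.
\bibitem{km} R.~Kleinberg and A.~Mishra, ``NP-hardness and a PTAS for the pinwheel problem,'' arXiv:2604.13974, 2026.
\bibitem{he} Q.~He, D.~Yuan, and A.~Ephremides, ``Optimal link scheduling for age minimization in wireless systems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{fk} U.~Feige and J.~Kilian, ``Zero knowledge and the chromatic number,'' \emph{J. Comput. Syst. Sci.}, vol.~57, no.~2, pp.~187--199, 1998.
\bibitem{zuck} D.~Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory of Computing}, vol.~3, pp.~103--128, 2007.
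\bibitem{kelly} F.~P. Kelly, ``Loss networks,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~3, pp.~319--378, 1991.
\end{thebibliography}

\end{document}
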